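\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Id{\mathbb{I}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\Lm{\Lambda}
\def\lm{\lambda}
\def\kk{\kappa}
\def\al{\alpha}
\def\QQ{\mathcal{Q}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\eqdef}{\stackrel{\text{\rm\tiny def}}{=}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
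\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title{\bf Exact recovery implies stable recovery in nuclear norm completion of random matrices, for every sampling pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We prove that nuclear norm minimization rarely completes a matrix in an ill-conditioned way. Fix any set of observed entries and any rank, and let $X_0$ be a matrix with at most $n$ rows and columns and uniformly random singular vectors. The probability that $X_0$ is a minimizer with sharpness constant at most $\ve$ is bounded by $Cn^5\ve^c$, where $C,c>0$ are absolute constants. Thus, with high probability, either $X_0$ is not a minimizer, or it is the only one and arbitrary noise is amplified by at most a polynomial in $n$. No oversampling is needed. The result extends to small random perturbations of an arbitrary matrix and to all operators that measure rows separately. It is false for general linear operators. The proof rests on a strict subharmonicity property of the optimality conditions under row scalings, and on an entropy argument.}
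\end{quote}

\section{Introduction}

A minimizer is {\em sharp} if the cost grows linearly with the distance from it, and {\em strong} if the cost grows at least quadratically near it. In recovery problems, the sharpness constant controls both the effect of noise and the speed of first order methods; see, e.g., \cite{DW23,FNT21}. We study this constant for the problem
\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=\Phi X_0,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm, $\Phi$ is a linear operator, and $X_0$ has rank $r$. Our main case is {\em matrix completion}, in which $\Phi=P_\Omega$ keeps the entries in a set $\Omega$.

For the $\ell_1$ norm, solution uniqueness already gives recovery with an error linear in the noise \cite{GHS11}. For the nuclear norm, unique, strong, and sharp solutions are three different notions \cite{FNT21}. Sharpness amounts to the dual certificate condition of Cand\`es and Recht \cite{CR09}, by \cite[Theorem~4.6]{FNT21}. Uniqueness is characterized in \cite{FNP24,HP23}. Fadili, Nghia, and Phan \cite{FNP23} characterized strong solutions and asked what they contribute to exact recovery. Their experiments point to the regime where there are barely enough measurements, and where many instances appear to be recovered without being sharp.

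The available stability bounds for matrix completion do not reach this regime. They assume a random pattern with sufficiently many entries, and they construct a dual certificate with a fixed margin; see \cite{CP10} and \cite[Lemma~5.4]{DDFH22}. The order-optimal exact recovery theorem of \cite{Y26} also assumes a random pattern and a large constant in the sample size, while the deterministic theorem of \cite{BJ14} assumes a spectral gap. Even for random patterns, the conditioning deteriorates like a power of the dimension \cite{KS19}.

Two other lines of work are closer to ours in spirit. Semidefinite programs with generic data are nondegenerate \cite{AHO97}, and conic programs with random or randomly perturbed constraints are well conditioned \cite{AB15,DST11}. These results perturb the operator, so they do not apply to $P_\Omega$. Gortler and Thurston \cite{GT14} keep the operator fixed, and prove strict complementarity for semidefinite programs whose unique solution is generic among matrices of its rank. Their theorem assumes uniqueness and gives no quantitative bound. This leaves two questions.
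\begin{enumerate}
\item Can a typical matrix be a solution of a completion problem without being a sharp one?
\item If not, is the sharpness constant large enough to be useful, whatever the pattern?
\end{enumerate}

{\bf Our contribution.} We answer both questions. Let $n\eqdef\max\{n_1,n_2\}$, and let $X_0$ have uniformly random singular vectors and arbitrary positive singular values. Theorem~\ref{Main} shows that, for {\em every} pattern $\Omega$ and {\em every} rank,
\begin{equation}\label{Intro}
\PP\big(X_0\mbox{ solves \eqref{NNM} with sharpness constant at most }\ve\big)\le Cn^5\ve^c,
\end{equation}
where $C,c>0$ are absolute constants. The theorem also covers a small random perturbation of any given matrix, however coherent, and any operator that measures rows separately.

The essential point is that $c$ does not depend on $n$, $r$, or $\Omega$. Hence, outside an event of probability $n^{-10}$, a solution is automatically unique and stable with a polynomial constant. If entries are revealed one at a time, this holds at the very first entry that makes $X_0$ a minimizer. Our exponent $c$ is small, and the bounds of \cite{CP10,DDFH22} are better where they apply. The theorem does not say for which patterns recovery occurs.

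Genericity alone cannot explain \eqref{Intro}. Some patterns determine almost every matrix of rank two, yet amplify noise by $e^{c\sqrt n}$ with constant probability (Example~\ref{ExId}). Moreover, no bound like \eqref{Intro} holds for all linear operators, even on $2\times2$ matrices (Example~\ref{ExOp}).

Section~3 proves a volume estimate, with a dimension-free exponent, for sets that are supported at each point by a function with positive Laplacian. Section~4 finds such functions in problem \eqref{NNM}: the kernel of $P_\Omega$ is invariant under row scalings, and in suitable coordinates for these scalings an exact Laplacian identity holds. This also shows that the sharp solutions are exactly the interior points of the set of solutions of a given rank. Section~5 proves the main theorem. Section~6 gives consequences and examples, and returns to the completion experiment of \cite{FNP23}.

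\section{Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm of a vector, and $e_i$ for the coordinate vectors. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $n\ge2$ and $1\le r\le\min\{n_1,n_2\}$. We also assume $\Ker\Phi\ne\{0\}$, as otherwise \eqref{NNM} has a single feasible point.

Let $\St(k,r)\eqdef\{U\in\R^{k\times r}\,|\;U^TU=\Id\}$. Write $X_0=U\Sigma V^T$, where $U\in\St(n_1,r)$, $V\in\St(n_2,r)$, and $\Sigma$ is positive diagonal. Set
\[
P\eqdef\Id-UU^T,\qquad Q\eqdef\Id-VV^T,\qquad u_i\eqdef U^Te_i.
\]
The directional derivative of the nuclear norm at $X_0$ in the direction $W$ is $\la UV^T,W\ra+\|PWQ\|_*$; see \cite{W92}. Define
\[
s(U,V)\eqdef\min\big\{\la UV^T,W\ra+\|PWQ\|_*\;\big|\;W\in\Ker\Phi,\ \|W\|_F=1\big\}.
\]
By convexity, $X_0$ solves \eqref{NNM} if and only if $s(U,V)\ge0$, that is,
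\begin{equation}\label{Opt}
|\la UV^T,W\ra|\le\|PWQ\|_*\quad\mbox{for all}\quad W\in\Ker\Phi.
\end{equation}
In this case $s=s(U,V)$ is the {\em sharpness constant}: it is the largest number such that
\begin{equation}\label{Sharp}
\|X\|_*-\|X_0\|_*\ge s\|X-X_0\|_F\quad\mbox{whenever}\quad\Phi X=\Phi X_0.
\end{equation}
The solution is sharp when $s>0$. We also use
\[
\kk(U,V)\eqdef\min\|PWQ\|_*\quad\mbox{and}\quad\beta(U)\eqdef\min\|PW\|_F,
\]
where both minima are over $W\in\Ker\Phi$ with $\|W\|_F=1$. When $\kk(U,V)>0$, let
\[
\rho(U,V)\eqdef\max\big\{\la UV^T,W\ra\;\big|\;W\in\Ker\Phi,\ \|PWQ\|_*=1\big\}.
\]
In the terminology of \cite{FNP23}, the condition $\kk>0$ is Restricted Injectivity, and $\rho$ is the Source Coefficient in dual form. For $\kk>0$, the definitions give
\begin{equation}\label{Split}
s\ge0\iff\rho\le1,\qquad\mbox{and in this case}\quad s\ge(1-\rho)\kk.
\end{equation}

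\begin{Definition}[Row-wise operators] The operator $\Phi$ is row-wise if $DW\in\Ker\Phi$ for every $W\in\Ker\Phi$ and every diagonal matrix $D$.
\end{Definition}

This holds whenever each measurement is a linear functional of a single row, and in particular for $\Phi=P_\Omega$. Column-wise measurements are covered by transposition.

\begin{Definition}[Regular distributions] Let $K\ge1$. A random pair $(U,V)$ is $K$-regular if it has a positive density $f$ with respect to the uniform probability measure on $\St(n_1,r)\times\St(n_2,r)$, and
\[
|\log f(U,V)-\log f(U',V')|\le K\big(\|U-U'\|+\|V-V'\|\big).
\]
\end{Definition}

The uniform distribution, which is the random orthogonal model of \cite{CR09}, is $1$-regular. For any fixed pair $(U_0,V_0)$ and $0<\sigma\le1$, the density proportional to
\begin{equation}\label{Smooth}
\exp\Big(-\frac{\|U-U_0\|_F^2+\|V-V_0\|_F^2}{2\sigma^2}\Big)
\end{equation}
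is $(r/\sigma^2)$-regular, since its logarithm is $(\la U,U_0\ra+\la V,V_0\ra)/\sigma^2$ up to a constant. This is our model of a perturbed arbitrary matrix. The singular values play no role in what follows.

\begin{Lemma}[Small values of linear functionals]\label{Small} Let $k\le n$, and let $Z\in\St(k,r)$ have a density whose logarithm is $K$-Lipschitz for the spectral norm. Let $H\in\R^{k\times r}$ be nonzero, and of rank one if $k=2$. Then
\[
\PP\big(|\la Z,H\ra|\le t\|H\|_F\big)\le CKn^4\sqrt t\quad\mbox{for all}\quad t>0.
\]
\end{Lemma}
\pf The case $k=1$ is trivial. For orthonormal $a,b\in\R^k$, let $R_\theta$ be the rotation by $\theta$ in their plane. Put $T=ZH^T$, so that $\|T\|_F=\|H\|_F$. Then $\la R_\theta Z,H\ra=A_0+A\cos(\theta-\theta_0)$, where the amplitude $A\ge0$ satisfies
\[
A^2=(a^TTa+b^TTb)^2+(a^TTb-b^TTa)^2.
\]
Consider the planes spanned by $(e_i,e_j)$ or by $((e_i+e_j)/\sqrt2,e_l)$ with distinct indices. There are at most $k^3$ of them. Let $\gamma$ be the largest of their amplitudes.

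If $k=2$, then $\gamma^2=\|T\|_F^2+2\det T=\|H\|_F^2$. If $k\ge3$, the planes of the first kind give $|T_{ii}|\le3\gamma/2$ and $|T_{ij}-T_{ji}|\le\gamma$. Those of the second kind then give $|T_{ij}+T_{ji}|\le6\gamma$. In both cases $\gamma\ge\|H\|_F/(4k)$.

Fix one plane and condition on the orbit $\{R_\theta Z\}$. The amplitude is constant on the orbit, and the conditional density of the angle is at most $CK$. If $A\ge\|H\|_F/(4k)$, the angles with $|A_0+A\cos(\theta-\theta_0)|\le t\|H\|_F$ have measure at most $C\sqrt{kt}$. A union bound over the planes finishes the proof. \epf

Conditioning on $V$ and taking $H=e_ie_1^T$, we obtain for every $K$-regular pair
\begin{equation}\label{Rows}
\PP\big(\min_i|u_i|\le t\big)\le CKn^5\sqrt t.
\end{equation}

\section{A volume estimate with a dimension-free exponent}

A function with positive Laplacian has no local maximum. So if such a function is nonpositive on a set $B$ and nearly zero at a point of $B$, then $B$ has holes at many scales around that point. Counting these holes in a grid would give an exponent that deteriorates with the dimension. We measure them by entropy instead. The use of entropy across scales for porous sets is surveyed in \cite{S11}, and sublevel set estimates for the Laplacian are studied in \cite{St19}. The proof below is self-contained.

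\begin{Theorem}[Volume of sets with subharmonic supporting functions]\label{Vol} Let $N\ge d\ge1$ and $\ve>0$. Let $\QQ\subset\R^d$ be a product of compact intervals of length at least $1/N$, and let $B\subset\QQ$ be a Borel set. Suppose that for each $x\in B$ there is $q\in C^3(\QQ)$, with third derivative of norm at most $N$ on $\QQ$, such that
\[
q\le0\ \mbox{ on }B,\qquad q(x)\ge-\ve,\qquad\Delta q(x)\ge1.
\]
Then $\vol B\le C(N^6\ve)^{c_0}\vol\QQ$, where $c_0>0$ is an absolute constant.
\end{Theorem}
\pf We may assume $\vol B>0$. Let $X$ be uniform on $B$, and let $g,g_1,g_2$ be standard Gaussian vectors, all four independent. Write $\Ent$ for differential entropy and put $E(t)\eqdef\Ent(X+\sqrt t\,g)$. We claim that there are absolute constants $c_1,c_2\in(0,1)$ such that
\begin{equation}\label{Inc}
E(2t)-E(t)\ge c_2\quad\mbox{whenever}\quad\ve\le t\le c_1N^{-6}.
\end{equation}
Fix such a $t$. Set $\sigma=\sqrt{2t}$, $Y=X+\sqrt t\,g_1$, $Z=Y+\sqrt t\,g_2$, and $w=(X-Z)/\sigma$. For every $z$, the conditional density of $w$ given $Z=z$ is proportional to ${\bf 1}_B(z+\sigma w)e^{-|w|^2/2}$. Denote expectation under this density by $\EE_z$, and define
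\[
\mu(z)=\EE_zw,\qquad S(z)=\EE_zww^T-\Id,\qquad m(z)=\EE_z|w|^3,\qquad e(z)=|\mu(z)|+\|S(z)\|_F.
\]

{\em Step 1: $e(Z)$ is bounded below with constant probability.} Fix $x\in B$ and its function $q$. Put $b=\nabla q(x)$, $H=\nabla^2q(x)$, and
\[
F(g)=\sigma\la b,g\ra+\tfrac12\sigma^2(g^THg-\Tr H).
\]
This polynomial has mean zero and variance $v^2=\sigma^2|b|^2+\frac12\sigma^4\|H\|_F^2>0$. Gaussian hypercontractivity in degree two gives $(\EE F^4)^{1/4}\le3v$; see \cite[Chapter~5]{J97}. By H\"older's inequality $\EE|F|\ge v/9$, so $\EE F_+\ge v/18$. By the Cauchy--Schwarz inequality, $\PP(F\ge v/36)\ge p\eqdef36^{-2}$.

Let $A=14/p$. Since $\EE|g|^3\le3d^{3/2}$, Markov's inequality shows that, with probability at least $p-4/A$,
\begin{equation}\label{Good}
F(g)\ge v/36,\qquad|Hg|\le A\|H\|_F,\qquad|g|^3\le Ad^{3/2}.
\end{equation}
Fix $g$ satisfying \eqref{Good}, put $z=x+\sigma g$, and suppose that $m(z)\le Ad^{3/2}$. Under $\EE_z$, the point $x+\sigma(g+w)$ lies in $B$, where $q\le0$. Taylor's formula at $x$ therefore gives
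\begin{align*}
0\ge\EE_z\,q(x+\sigma(g+w))\ge{}&F(g)+\sigma\la b,\mu\ra+\sigma^2\la Hg,\mu\ra+\tfrac12\sigma^2\la H,S\ra\\
&+\Big[\sigma^2\Tr H-\ve-\tfrac23N\sigma^3\big(|g|^3+m(z)\big)\Big].
\end{align*}
We have $\Tr H\ge1$, $\ve\le\sigma^2/2$, and $N\sigma d^{3/2}\le\sqrt{2c_1}$. So the bracket is nonnegative if $c_1$ is small enough. As $\sigma|b|\le v$ and $\sigma^2\|H\|_F\le\sqrt2v$, it follows that $v/36\le4Av\,e(z)$.

Thus, for each $x\in B$, with probability at least $p-4/A$ the point $z=x+\sigma g$ satisfies $m(z)>Ad^{3/2}$ or $e(z)\ge\delta\eqdef1/(144A)$. Now average over $x$. Since $w$ is unconditionally a standard Gaussian vector, $\PP(m(Z)>Ad^{3/2})\le3/A$. Hence
\begin{equation}\label{Def}
\PP\big(e(Z)\ge\delta\big)\ge p-7/A=p/2.
\end{equation}

{\em Step 2: proof of \eqref{Inc}.} Let $y=(Y-Z)/\sqrt t$. Let $D(z)$ be the relative entropy of the law of $y$ given $Z=z$ with respect to the standard Gaussian law. Since $\EE|y|^2=d$, the chain rule for entropy gives
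\[
\EE D(Z)=\Ent(\sqrt t\,g_2)-\Ent(Y|Z)=\Ent(Z)-\Ent(Y)=E(2t)-E(t).
\]
We have $y=(w+g_3)/\sqrt2$, where $g_3=(g_1-g_2)/\sqrt2$ is independent of $(X,Z)$. So, given $Z=z$, the vector $y$ has mean $\mu/\sqrt2$ and covariance $\Id+\frac12(S-\mu\mu^T)$. Let $\nu_j\ge-\frac12$ be the eigenvalues of $\frac12(S-\mu\mu^T)$. Gaussian laws maximize entropy for a given covariance, and $\nu-\log(1+\nu)\ge\frac14\min\{\nu^2,1\}$. Therefore
\[
D(z)\ge\tfrac14|\mu|^2+\tfrac12\sum_j\big(\nu_j-\log(1+\nu_j)\big)\ge\tfrac14|\mu|^2+\tfrac18\min\big\{\tfrac14\|S-\mu\mu^T\|_F^2,\,1\big\}.
\]
If $e(z)\ge\delta$, then $|\mu|\ge\delta/4$ or $\|S-\mu\mu^T\|_F\ge\delta/2$, and so $D(z)\ge\delta^2/128$. Together with \eqref{Def}, this proves \eqref{Inc}.

{\em Step 3: summation over scales.} Write $\QQ=\prod_jI_j$ and $a=1/(Nd)$. Apply Gibbs' inequality with the probability density $\prod_j(\vol I_j+2a)^{-1}e^{-{\rm dist}(z_j,I_j)/a}$. For $t\le N^{-6}$ this gives
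\[
E(t)\le\sum_j\log(\vol I_j+2a)+\frac{d\sqrt t}{a}\le\log\vol\QQ+3.
\]
On the other hand, $E(\ve)\ge\Ent(X)=\log\vol B$. If $\ve>c_1N^{-6}$, the theorem is trivial. Otherwise let $k$ be the largest integer with $2^k\ve\le c_1N^{-6}$. Summing \eqref{Inc} over $t=\ve,2\ve,\ldots,2^{k-1}\ve$ gives $\vol B\le e^{3-c_2k}\vol\QQ$. This is the assertion, with $c_0=c_2/\log2$. \epf

\section{Geometric characterization for sharp minima under row-wise measurements}

In this section and the next, $\Phi$ is row-wise. Fix $(U,V)$. For a positive diagonal matrix $\Lm=\Diag(\lm_1,\ldots,\lm_{n_1})$, define
\[
U_\Lm\eqdef\Lm^{1/2}U(U^T\Lm U)^{-1/2}\in\St(n_1,r),\qquad G(\Lm)\eqdef\Lm^{1/2}U_\Lm,\qquad\Pi(\Lm)\eqdef\Lm^{1/2}(\Id-U_\Lm U_\Lm^T)\Lm^{1/2}.
\]
The map $W\mapsto\Lm^{1/2}W$ is a bijection of $\Ker\Phi$. At the pair $(U_\Lm,V)$ and in the direction $\Lm^{1/2}W$, the two terms of the directional derivative are
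\[
a_W(\Lm)\eqdef\la G(\Lm),WV\ra\quad\mbox{and}\quad b_W(\Lm)\eqdef\|\Pi(\Lm)^{1/2}WQ\|_*.
\]
Hence \eqref{Opt} becomes
\begin{equation}\label{OptL}
s(U_\Lm,V)\ge0\iff|a_W(\Lm)|\le b_W(\Lm)\ \mbox{ for all }W\in\Ker\Phi.
\end{equation}
Differentiating $G(\Lm)=\Lm U(U^T\Lm U)^{-1/2}$ gives
\begin{equation}\label{Grad}
\frac{\partial a_W}{\partial\lm_i}(\Id)=u_i^Ty_i\quad\mbox{with}\quad y_i\eqdef V^TW^T\big(P+\tfrac12UU^T\big)e_i.
\end{equation}
If $U$ is replaced by $UR$ with $R$ orthogonal, then $P$, $y_i$, $|u_i|$, $\kk$, and $\beta$ are unchanged, while the derivative \eqref{Grad} becomes $u_i^TRy_i$.

\begin{Lemma}[Bounded scalings]\label{Bdd} Suppose that $\|\Lm-\Id\|\le\frac12$. Then:

{\bf (i)} $\frac12P\preceq\Pi(\Lm)\preceq\frac32P$.

{\bf (ii)} Replacing $U$ by $U_\Lm$ changes each of $\kk$, $\beta$, and $|u_i|$ by a factor between $\frac12$ and $2$.

{\bf (iii)} The derivatives of $U_\Lm$, $G(\Lm)$, and $\Pi(\Lm)$ in $\Lm$, up to order three, are bounded by $C$ as multilinear maps for the spectral norm.
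\end{Lemma}
\pf Part (i) follows from $z^T\Pi(\Lm)z=\min_{\zeta\in\R^r}(z-U\zeta)^T\Lm(z-U\zeta)$. By (i), the numbers $b_W(\Lm)$, $\|\Pi(\Lm)^{1/2}W\|_F$, and $\|\Lm^{1/2}W\|_F$ lie between $\sqrt{1/2}$ and $\sqrt{3/2}$ times their values at $\Lm=\Id$. Also, $|U_\Lm^Te_i|^2=\lm_iu_i^T(U^T\Lm U)^{-1}u_i$. This gives (ii). For (iii), expand $\Lm^{1/2}$ and $(U^T\Lm U)^{-1/2}$ in binomial series in $\Lm-\Id$ and $U^T(\Lm-\Id)U$, both of norm at most $\frac12$. \epf

The key step is the choice of coordinates for the scalings. For $\xi\in\R^{n_1}$ near $0$, let $\Lm(\xi)$ have the diagonal entries
\begin{equation}\label{Coord}
\lm_i(\xi_i)\eqdef1+\frac{e^{2|u_i|\xi_i}-1}{|u_i|^2}\quad\mbox{if }u_i\ne0,\qquad\lm_i(\xi_i)\eqdef1\quad\mbox{if }u_i=0.
\end{equation}

\begin{Lemma}[Laplacian identities]\label{Lap} At $\xi=0$ we have
\[
\Delta_\xi\,G(\Lm(\xi))=U\quad\mbox{and}\quad\Delta_\xi\,\Pi(\Lm(\xi))=-4\sum_{i:\,u_i\ne0}Pe_ie_i^TP.
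\]
\end{Lemma}
\pf Vary only $\xi_i$, where $u_i\neq0$, and put $\tau=|u_i|\xi_i$. The matrix $U^T\Lm U=\Id+(\lm_i-1)u_iu_i^T$ has the eigenvalue $e^{2\tau}$ on $u_i$, and it is the identity on $u_i^\perp$. Since $U^TG=(U^T\Lm U)^{1/2}$ and $PG=(\lm_i-1)e^{-\tau}Pe_iu_i^T$, we get
\[
G=U+\frac{e^\tau-1}{|u_i|^2}\,Uu_iu_i^T+\frac{2\sinh\tau}{|u_i|^2}\,Pe_iu_i^T.
\]
Similarly, $\Pi=P\big(\Lm-\Lm U(U^T\Lm U)^{-1}U^T\Lm\big)P$ gives
\[
\Pi=P+\big[(\lm_i-1)-(\lm_i-1)^2|u_i|^2e^{-2\tau}\big]Pe_ie_i^TP=P+\frac{1-e^{-2\tau}}{|u_i|^2}\,Pe_ie_i^TP.
\]
The second derivatives in $\xi_i$ at $0$ are $Uu_iu_i^T$ and $-4Pe_ie_i^TP$. Sum over $i$ and use $\sum_iu_iu_i^T=\Id$. \epf

On average, then, a small scaling enlarges the left side of the inequality in \eqref{OptL} and shrinks the right side. The next lemma expresses this through a smooth function.

\begin{Lemma}[Supporting functions]\label{Supp} Suppose that $\kk(U,V)>0$, and let $\bar\Lm=\Lm(\bar\xi)$ satisfy $\|\bar\Lm-\Id\|\le\frac12$. There are $W\in\Ker\Phi$ and $\Gamma\succeq0$, with $\|W\|_F\le2/\kk(U,V)$ and $\frac23\le\Tr\Gamma\le2$, such that the function
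\[
q(\xi)\eqdef a_W(\Lm(\xi))-\tfrac12\big(1+\la\Gamma,\Pi(\Lm(\xi))\ra\big)
\]
has the following properties.

{\bf (i)} $q(\xi)\le0$ whenever $s(U_{\Lm(\xi)},V)\ge0$.

{\bf (ii)} $a_W(\bar\Lm)=\rho(U_{\bar\Lm},V)$ and $q(\bar\xi)=\rho(U_{\bar\Lm},V)-1$.

{\bf (iii)} $\Delta q(0)=a_W(\Id)+2\sum_{i:\,u_i\ne0}\Gamma_{ii}$.
\end{Lemma}
\pf By Lemma~\ref{Bdd}, $\kk(U_{\bar\Lm},V)>0$. Choose $W\in\Ker\Phi$ with $b_W(\bar\Lm)=1$ and $a_W(\bar\Lm)=\rho(U_{\bar\Lm},V)$. Put $W_0=PWQ$. Then $\|W_0\|_*\le\sqrt2$, which gives the bound on $\|W\|_F$. Define
\[
T=\big(W_0^T\Pi(\bar\Lm)W_0\big)^{1/2}\quad\mbox{and}\quad\Gamma=W_0T^\dag W_0^T,
\]
where $T^\dag$ is the Moore--Penrose inverse. Then $\Gamma=P\Gamma P$ and $\la\Gamma,\Pi(\bar\Lm)\ra=\Tr T=1$. This proves (ii), and Lemma~\ref{Bdd}(i) gives the bounds on $\Tr\Gamma$.

Lemma~\ref{Bdd}(i) also shows that $\Ker T=\Ker W_0$, so $W_0=W_0(T^\dag)^{1/2}T^{1/2}$. Using $\|AB\|_*\le\frac12(\|A\|_F^2+\|B\|_F^2)$, we obtain for every $\Lm$
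\[
b_W(\Lm)=\big\|\Pi(\Lm)^{1/2}W_0(T^\dag)^{1/2}\,T^{1/2}\big\|_*\le\tfrac12\big(\la\Gamma,\Pi(\Lm)\ra+1\big).
\]
Now (i) follows from \eqref{OptL}, and (iii) follows from Lemma~\ref{Lap}. \epf

\begin{Theorem}[Geometric characterization for sharp minima]\label{Geo} Let $\Phi$ be row-wise and let $X_0$ have rank $r$. The following are equivalent:

{\bf (i)} $X_0$ is a sharp solution of problem \eqref{NNM}.

{\bf (ii)} Every matrix $X_1$ of rank $r$ sufficiently close to $X_0$ minimizes $\|X\|_*$ subject to $\Phi X=\Phi X_1$.
\end{Theorem}
\pf The number $s$ is a continuous function of $UV^T$, which depends continuously on a matrix of rank $r$. Hence (i) implies (ii). Conversely, assume (ii), so that $s(U',V')\ge0$ for all $(U',V')$ near $(U,V)$.

We first show that $\kk(U,V)>0$. Let $W\in\Ker\Phi$ satisfy $PWQ=0$, so that $b_W\equiv0$. Apply \eqref{OptL} and \eqref{Grad} with $UR$ in place of $U$. We get $u_i^TRy_i=0$ for all orthogonal $R$ near $\Id$. Thus $y_i=0$ whenever $u_i\neq0$.

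If $u_i=0$, then $e_i^TWQ=0$, and $e_iy_i^TV^T=e_ie_i^TW$ belongs to $\Ker\Phi$. Condition \eqref{Opt} at $(U',V)$ gives $e_i^TU'y_i=0$ for all $U'$ near $U$. If $y_i$ were nonzero, a small rotation of $U$ in the plane of $e_i$ and $Uy_i$ would contradict this.

So all the $y_i$ vanish. This means $WV=0$, and hence $PW=0$. Condition \eqref{Opt} at $(U,V')$ now gives $\la V',W^TU\ra=0$ for all $V'$ near $V$. Since $V^TW^TU=0$, the matrix $W^TU$ is tangent to $\St(n_2,r)$ at $V$. Differentiating along it gives $W^TU=0$. Therefore $W=0$, and $\kk(U,V)>0$.

By \eqref{Split}, it remains to exclude $\rho(U,V)=1$. In that case the function $q$ of Lemma~\ref{Supp} with $\bar\xi=0$ would have a local maximum at $0$ and satisfy $\Delta q(0)\ge1$, which is impossible. \epf

\section{Quantitative sharp minima of nuclear norm minimization problems}

Throughout this section $(U,V)$ is $K$-regular. We estimate probabilities by averaging over small row scalings. For $h>0$, let $\mathcal{C}_h$ be the cube of diagonal matrices $\Lm$ with $\|\Lm-\Id\|\le h$.

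\begin{Lemma}[Averaging over scalings]\label{Avg} Let $0<h\le1/(Kn^2)$. For every Borel set $\mathcal{B}$ of pairs,
\[
\PP\big((U,V)\in\mathcal{B}\big)\le C\,\EE\,\phi(U,V),\quad\mbox{where}\quad\phi(U,V)\eqdef\frac{\vol\{\Lm\in\mathcal{C}_h\,|\;(U_\Lm,V)\in\mathcal{B}\}}{\vol\mathcal{C}_h}.
\]
\end{Lemma}
\pf Fix $\Lm\in\mathcal{C}_h$, and let $Z\in\R^{n_1\times r}$ have independent $\mathcal N(0,\Lm)$ columns. By \cite{C90}, the density of $Z(Z^TZ)^{-1/2}$ at $U'\in\St(n_1,r)$, with respect to the uniform measure, is
\[
(\det\Lm)^{-r/2}\det(U'^T\Lm^{-1}U')^{-n_1/2}\ge\Big(\frac{1-h}{1+h}\Big)^{n_1r/2}\ge c.
\]
For uniform $U$, the matrix $U_\Lm$ has this same law. Indeed, the two column spaces have the same distribution, and both laws are invariant under right multiplication by orthogonal matrices. Moreover, $\|U_\Lm-U\|\le Ch$, so $f(U_\Lm,V)\le Cf(U,V)$. Integrating against the uniform measure, we get
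\[
\int{\bf 1}_{\mathcal{B}}f\le C\int{\bf 1}_{\mathcal{B}}(U_\Lm,V)f(U_\Lm,V)\le C\,\PP\big((U_\Lm,V)\in\mathcal{B}\big).
\]
Now average over $\Lm$. \epf

By \eqref{Split}, a small sharpness constant comes from a small $\kk$ or from a $\rho$ close to $1$. We treat the two causes in turn.

\begin{Proposition}[Quantitative Restricted Injectivity]\label{Inj} If $r<\min\{n_1,n_2\}$, then
\[
\PP\big(s\ge0,\ \kk\le\eta\big)\le CKn^5\eta^{1/14}\quad\mbox{for all}\quad\eta>0.
\]
\end{Proposition}
\pf Put $\al=\eta^{1/7}$. We may assume $\al\le\frac12$, so that $\eta\le\al/8$.

First condition on a value of $U$ with $\beta(U)\le\al$. Choose $W\in\Ker\Phi$ with $\|W\|_F=1$ and $\|PW\|_F\le\al$. Then $\|W^TU\|_F\ge\frac12$. If $s\ge0$, condition \eqref{Opt} gives $|\la V,W^TU\ra|\le\sqrt n\,\al$. Lemma~\ref{Small} applies to $V$, because $n_2=2$ forces $r=1$. Hence
\[
\PP(s\ge0,\ \beta\le\al)\le CKn^5\sqrt\al.
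\]
In view of \eqref{Rows}, it remains to prove the same bound for the set
\[
\mathcal{B}=\big\{s\ge0,\ \kk\le\eta,\ \beta>\al,\ \min_i|u_i|>\al\big\}.
\]
We use Lemma~\ref{Avg} with $h=c\al^3/(Kn^2)$. By Lemma~\ref{Bdd}, $\phi(U,V)=0$ unless
\begin{equation}\label{Base}
\kk(U,V)\le2\eta,\qquad\beta(U)\ge\al/2,\qquad\min_i|u_i|\ge\al/2.
\end{equation}
These conditions depend only on $V$ and the column space of $U$. Condition on these two objects and assume \eqref{Base}. Then $U=\bar UR$, where $\bar U$ is fixed and $R\in\St(r,r)$ has a density with $K$-Lipschitz logarithm.

Choose $W\in\Ker\Phi$, independently of $R$, with $\|W\|_F=1$ and $\|PWQ\|_*\le2\eta$. Then $\|PWV\|_F\ge\al/2-2\eta\ge\al/4$. The vectors in \eqref{Grad} satisfy $\sum_i|y_i|^2\ge\|PWV\|_F^2$, so we can fix $i$ with $|y_i|\ge\al/(4\sqrt n)$. Apply Lemma~\ref{Small} to $R$ and the rank-one matrix $\bar U^Te_iy_i^T$. Outside an event of conditional probability at most $CKn^4\sqrt\al$, we get
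\[
\Big|\frac{\partial a_W}{\partial\lm_i}(\Id)\Big|\ge\al|u_i||y_i|\ge\frac{\al^3}{8\sqrt n}.
\]
By Lemma~\ref{Bdd}(iii), this derivative varies by at most $C\sqrt n\,h$ on $\mathcal{C}_h$. If the constant in $h$ is small enough, the derivative keeps its sign and has modulus at least $\al^3/(16\sqrt n)$ on $\mathcal{C}_h$.

If $(U_\Lm,V)\in\mathcal{B}$, then $|a_W(\Lm)|\le b_W(\Lm)\le3\eta$ by \eqref{OptL}. Once the other entries of $\Lm$ are fixed, this confines $\lm_i$ to an interval of length at most $96\sqrt n\,\eta/\al^3$. Thus $\phi(U,V)\le CKn^3\eta/\al^6=CKn^3\al$ outside the exceptional event. It follows that $\EE\phi\le CKn^4\sqrt\al$, as required. \epf

\begin{Proposition}[Anti-concentration of the Source Coefficient]\label{Src} For $L\ge Kn$ and $\ve>0$,
\[
\PP\big(\kk\ge1/L,\ \min_i|u_i|\ge1/L,\ 1-\ve\le\rho\le1\big)\le C(L^{48}\ve)^{c_0}.
\]
\end{Proposition}
\pf We may assume $\ve\le\frac12$. Let $\mathcal{B}$ be the set of pairs in the statement. Put $N_0=C_0L^5$ and $h=1/(3n^2N_0)$, where $C_0\ge1$ is a large absolute constant. By Lemma~\ref{Avg}, it suffices to bound $\phi(U,V)$ for each fixed pair. By Lemma~\ref{Bdd}, we may assume that $\kk(U,V)\ge1/(2L)$ and $|u_i|\ge1/(2L)$ for all $i$.

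In the coordinates \eqref{Coord}, the cube $\mathcal{C}_h$ becomes a product of intervals $\QQ\subset\R^{n_1}$ containing $0$. For $k\ge1$,
\[
\lm_i^{(k)}(\xi_i)=2^k|u_i|^{k-2}\big(1+|u_i|^2(\lm_i-1)\big).
\]
So on $\QQ$ we have $1\le\lm_i'\le6L$, and the second and third derivatives are bounded by $C$. Consequently $\QQ\subset[-h,h]^{n_1}$, and its sides have length at least $h/(3L)$. The Jacobian of $\xi\mapsto\Lm(\xi)$ varies on $\QQ$ by a factor of at most $((1+h)/(1-h))^n\le C$. Therefore
\[
\phi(U,V)\le C\,\frac{\vol B}{\vol\QQ}\quad\mbox{with}\quad B\eqdef\{\xi\in\QQ\,|\;(U_{\Lm(\xi)},V)\in\mathcal{B}\}.
\]

Fix $\bar\xi\in B$ and take $W$, $\Gamma$, and $q$ from Lemma~\ref{Supp}. By \eqref{Split} and parts (i) and (ii) of that lemma, $q\le0$ on $B$ and $q(\bar\xi)\ge-\ve$. We have $\|WV\|_*\le4L\sqrt n\le4L^2$ and $\Tr\Gamma\le2$. By Lemma~\ref{Bdd}(iii) and the chain rule, the derivatives of $a_W(\Lm(\xi))$ and $q(\xi)$ of orders one to three are bounded on $\QQ$ by $N_0$, provided that $C_0$ is large enough. Since $|\bar\xi|\le\sqrt n\,h$,
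\[
a_W(\Id)\ge1-\ve-N_0\sqrt n\,h>0.
\]
No $u_i$ vanishes, so Lemma~\ref{Supp}(iii) gives $\Delta q(0)\ge2\Tr\Gamma\ge\frac43$. Hence
\[
\Delta q(\bar\xi)\ge\tfrac43-nN_0\sqrt n\,h\ge1.
\]
Theorem~\ref{Vol} now applies with $d=n_1$ and $N=3L/h\le CL^8$, and gives the stated bound. \epf

\begin{Theorem}[Exact recovery implies quantitative sharpness]\label{Main} There are absolute constants $C,c>0$ with the following property. Let $\Phi$ be any row-wise operator on $\R^{n_1\times n_2}$, let $1\le r\le\min\{n_1,n_2\}$, and let $X_0=U\Sigma V^T$, where $(U,V)$ is $K$-regular and $\Sigma$ is positive diagonal. Then, for every $\ve>0$,
\[
\PP\big(X_0\mbox{ solves \eqref{NNM} and }s(U,V)\le\ve\big)\le CKn^5\ve^c.
\]
\end{Theorem}
\pf Suppose first that $r=\min\{n_1,n_2\}$, so that $P=0$ or $Q=0$. As $\Phi$ is row-wise, its kernel contains a nonzero matrix $e_iw^T$. By \eqref{Opt}, a solution must satisfy $e_i^TUV^Tw=0$. This has probability zero: Lemma~\ref{Small} shows that $V^Tw\ne0$ almost surely, and then applies to $U$ given $V$.

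Now let $r<\min\{n_1,n_2\}$. We may assume $\ve\le1$. Put $L=Kn\,\ve^{-1/50}$. If $0\le s\le\ve$ and $\kk\ge1/L$, then $1-L\ve\le\rho\le1$ by \eqref{Split}. Combining \eqref{Rows} with Propositions~\ref{Inj} and~\ref{Src}, we obtain
\[
\PP(0\le s\le\ve)\le CKn^5L^{-1/2}+CKn^5L^{-1/14}+C(L^{49}\ve)^{c_0}.
\]
Theorem~\ref{Vol} remains true when $c_0$ is decreased, so we may assume $c_0\le1/49$. The right side is then at most $CKn^5(\ve^{1/700}+\ve^{c_0/50})$. \epf

\section{Applications to matrix completion}

Since the bound in Theorem~\ref{Main} is uniform in $\Phi$, it also holds for random patterns that are independent of $X_0$. Below, $X_0$ is as in that theorem, $\gamma>0$ is arbitrary, and $C_\gamma$ depends only on $\gamma$. Recall that $K=1$ in the uniform model and $K=r/\sigma^2$ in the perturbed model \eqref{Smooth}.

\begin{Corollary}[Exact completion implies stable completion]\label{Stab} Let $\Omega$ be any pattern. With probability at least $1-(Kn)^{-\gamma}$, one of the following holds.

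{\bf (i)} Some completion of $P_\Omega X_0$ has smaller nuclear norm than $X_0$.

{\bf (ii)} For all $\delta\ge0$ and all $M$ with $\|P_\Omega(M-X_0)\|_F\le\delta$, every solution $\widehat X$ of
\[
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\|P_\Omega(X-M)\|_F\le\delta
\]
satisfies $\|\widehat X-X_0\|_F\le(Kn)^{C_\gamma}\delta$.
\end{Corollary}
\pf Put $H=\widehat X-X_0$, so that $\|P_\Omega H\|_F\le2\delta$. This settles the case where all entries are observed. Otherwise, Theorem~\ref{Main} shows that, with the stated probability, either $s<0$ or $s\ge(Kn)^{-C'_\gamma}$. The first case is (i). In the second case, \eqref{Sharp} gives
\[
\|X_0\|_*\ge\|\widehat X\|_*\ge\|X_0+P_{\Omega^c}H\|_*-2\sqrt n\,\delta\ge\|X_0\|_*+s\|P_{\Omega^c}H\|_F-2\sqrt n\,\delta.
\]
Thus $\|H\|_F\le2(1+\sqrt n/s)\delta$. \epf

\begin{Corollary}[Stability at the first successful entry]\label{Hit} Reveal the entries of $X_0$ one at a time, in an order independent of $X_0$. Almost surely, $X_0$ becomes a solution, the unique solution, a strong solution, and a sharp solution at the same step. With probability at least $1-(Kn)^{-\gamma}$, assertion {\rm (ii)} of Corollary~\ref{Stab} holds at that step and at all later ones.
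\end{Corollary}
\pf There are at most $n^2+1$ steps, and a solution remains a solution when more entries are revealed. At each step $\PP(s=0)=0$ by Theorem~\ref{Main}, which gives the first claim. For the second, apply Corollary~\ref{Stab} with $\gamma+3$ and take a union bound. \epf

\begin{Remark}[Strong minima in completion experiments]{\rm In Experiment~2 of \cite{FNP23}, the matrix $X_0$ is a product of two random factors, and up to about 15\% of the instances are classified as strong but not sharp. If the factors have a joint density, such solutions have probability zero. Indeed, for Gaussian factors $UV^T$ has the same law as in the uniform model, and the general case follows by absolute continuity. The classification in \cite{FNP23} uses the tolerance $0.95<\rho<1.05$. Under this density assumption, the instances it selects are therefore either sharp solutions with $\rho$ near $1$ or not exact solutions. Strong solutions that are not sharp do exist, as the examples in \cite[Section~5]{FNP23} show. By Theorem~\ref{Geo}, they lie on the boundary of the set of solutions of rank $r$.}
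\end{Remark}

We close with three examples. They show that Theorem~\ref{Main} needs a hypothesis on the operator, that it must lose a power of $n$, and that optimality cannot be replaced by identifiability.

\begin{Example}[General operators]\label{ExOp}{\rm Let $n_1=n_2=2$ and $0<\ve<1$, and let $\Ker\Phi$ be spanned by $W=\Diag(1,1-\ve)$. Take $X_0=uv^T$ with $u=(\cos\theta,\sin\theta)^T$ and $v=(\cos\psi,\sin\psi)^T$, where the angles are independent and uniform. Let $J$ be the rotation by $\pi/2$, and put $a=u^TWv$ and $b=(Ju)^TWJv$. Then
\[
s=\frac{|b|-|a|}{\|W\|_F},\qquad a-b=\ve\cos(\theta+\psi),\qquad a+b=(2-\ve)\cos(\theta-\psi).
\]
So $0<|s|\le\ve$ almost surely. The map $(u,v)\mapsto(Ju,Jv)$ exchanges $a$ and $b$. Hence $\PP(0<s\le\ve)=\frac12$, however small $\ve$ is.}
\end{Example}

\begin{Example}[Dependence on the dimension]{\rm Let $X_0=uv^T$ with independent uniform unit vectors $u,v\in\R^n$. Observe the entry $(1,1)$ and all entries outside the first row. The kernel consists of the matrices $e_1w^T$ with $w_1=0$. For a unit vector $w$, condition \eqref{Opt} reads $\la v,w\ra^2\le1-u_1^2$. So $X_0$ is a solution exactly when $|u_1|\le|v_1|$, which has probability $\frac12$. Taking $w$ proportional to $\pm(v-v_1e_1)$ gives $s\le|v_1|$. Since $\EE v_1^2=1/n$, we conclude that $\PP(0\le s\le2/\sqrt n)\ge\frac14$.}
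\end{Example}

\begin{Example}[Identifiability does not imply stability]\label{ExId}{\rm Index rows and columns by $-1,0,\ldots,m$, where $n=m+2$. Let $(X_0)_{ij}=\la a_i,b_j\ra$ with independent standard Gaussian vectors $a_i,b_j\in\R^2$. Put $\omega(k)=-1$ for odd $k$ and $\omega(k)=0$ for even $k$. Let $\Omega$ consist of the four positions with $i,j\le0$, together with
\[
(k,\omega(k)),\quad(k,k-1),\quad(0,k),\quad(k,k)\qquad\mbox{for}\quad1\le k\le m.
\]
Almost surely $X_0$ is the only completion of rank two. Indeed, the corner block fixes $a_{-1},a_0,b_{-1},b_0$ up to a change of basis, and then $a_1,b_1,a_2,\ldots$ are determined by invertible $2\times2$ systems.

With $J$ as above, set $\dot a_k=x_kJb_{\omega(k)}$ and $\dot b_k=z_kJa_0$ for $k\ge1$, where $x_k,z_k\in\R$. Set $\dot a_k=\dot b_k=0$ for $k\le0$. The matrix $W_{ij}=\la\dot a_i,b_j\ra+\la a_i,\dot b_j\ra$ is tangent at $X_0$ to the matrices of rank two. Take $x_1=1$, and choose the other coefficients so that all entries $W_{kk}$ and $W_{k+1,k}$ with $k\ge1$ vanish. Then $W_{1,0}$ is the only nonzero observed entry, and
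\[
x_m=\frac{\la Ja_0,a_m\ra}{\la Ja_0,a_1\ra}\prod_{k=1}^{m-1}\frac{\la Jb_{\omega(k)},b_k\ra}{\la Jb_{\omega(k+1)},b_k\ra},\qquad\|W\|_F\ge|W_{m,\omega(m+1)}|=|x_m|\,\|P_\Omega W\|_F.
\]
Condition on $b_{-1}$ and $b_0$. Up to alternating signs, the logarithms of the moduli of the factors in the product are independent and identically distributed, with finite positive variance. By the central limit theorem there is $c>0$ such that $|x_m|\ge e^{c\sqrt n}$ with probability at least $\frac13$ for all large $n$.

On this event, the map from the observed entries to the rank-two completion has a derivative of norm at least $e^{c\sqrt n}$. So a pattern may determine a random matrix and still be ill conditioned beyond every power of $n$. The polynomial bound in Corollary~\ref{Stab} depends on $X_0$ being a minimizer of the nuclear norm.}
\end{Example}

\end{document}
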